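# Unlearning in Diffusion Models When the Forward KL Target Is Negative: Divergent Training, Convergent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward KL-constrained unlearning targets a difference of distributions: the pretrained model minus a weighted sum of the distributions to be forgotten. When samples are deleted from a model that never reproduces them exactly, this difference has a negative part for every nonzero weight, and the training loss becomes unbounded below. We ask what the unlearned diffusion model then generates. For arbitrary bounded data and weights summing to less than one, the answer is an explicit law: the positive part of the difference, thinned by a Brownian survival probability. Gradient descent in function space diverges exponentially, yet its samples converge to this law in total variation at the sharp rate $1/n$. Suitable step sizes give $1/n^2$, which is optimal among first-order methods with fixed coefficients. Solutions of the constrained problem with clipped denoisers approach the same law. In high effective dimension, deleting a sample suppresses everything closer to it than to the data mean, whatever the fixed weight, while the total change in the generated distribution tends to zero.

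## 1 Introduction

A common way to remove data from a diffusion model is to decrease the denoising loss on retained data while increasing it on the data to be forgotten (Alberti et al., 2025). Khalafi, Ribeiro and Ding (2026) derive this procedure from a problem with forward KL constraints. For a pretrained model $q$ and unlearning distributions $q_{\rm u}^i$, they identify its solution as $q-\sum_i\lambda_iq_{\rm u}^i$, normalized. Their Corollary 2 concerns weights $\lambda$ for which this difference is nonnegative.

Nonnegativity is a severe restriction. If $q_{\rm u}^i$ is a single image and $q$ has no atom there, it forces $\lambda_i=0$. Even a model that memorized all 30,000 CelebA-HQ images would allow only $\lambda_i\le 1/30000$, whereas the fixed weights tested by Khalafi et al. are at least $0.01$. Beyond the threshold, the target is not a distribution and the training loss has no minimizer. Nevertheless, such weights are used and the resulting models generate images. This leads to our question:

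> *What does forward KL unlearning generate when its target is negative?*

The closest result is due to Liao et al. (2026). They insert a signed target into the formula for a deterministic flow and show that the flow samples the target restricted to an implicitly defined set. We study the models that unlearning actually trains, together with the stochastic sampler on which the forward KL objective is defined. Our contributions are as follows.

(i) **Unlearning Target.** We identify a law $p_\lambda$ that extends the difference target to all weights with $\mathbf 1^\top\lambda<1$, with no smoothness assumptions (Theorem 1). It is monotone and stable as a function of the signed target (Theorem 2). It removes a disjoint concept consistently from samples alone (Corollary 1).

(ii) **Convergence Analysis.** We bound the error of a finite-step sampler using only its loss on the region where the target is positive (Theorem 3). This covers the constrained problem with clipped denoisers (Corollary 2). For gradient methods, whose iterates diverge, we determine sharp, dimension-free convergence rates for the samples (Theorem 4).

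(iii) **Sample Deletion.** We compute the region erased by deleting a sample in high dimension (Theorem 5). The distance to the pretrained model tends to zero, whereas any law obtained by restricting the target to a set pays the full subtracted mass.

### 1.1 Summary of our problem formulation

**Signed Target.** Let $q,q_{\rm u}^1,\dots,q_{\rm u}^m$ be probability measures on $\mathbb R^d$. For $\lambda\ge0$, put
$$u:=\sum_{i=1}^m\lambda_iq_{\rm u}^i,\qquad \sigma:=q-u,\qquad a:=1-\mathbf 1^\top\lambda .$$
We write $\sigma_\pm$ for the positive and negative parts of $\sigma$, $\|\cdot\|$ for the variation norm, and $\mathrm{TV}(p,r)=\frac12\|p-r\|$. The following assumption holds throughout.

**Assumption 1** (Admissibility). *The measures $q$ and $q_{\rm u}^i$ are supported in the unit ball, and $0<a<1$.*

**Background on Diffusion Models.** We use the signal-to-noise ratio $t\in[0,\infty)$ as time (Montanari, 2023). Let $Y$ be the coordinate process on continuous paths, with filtration $(\mathcal F_t)$. Let $\mathbb W^x$ be the law of $(tx+B_t)_{t\ge0}$, where $B$ is Brownian motion, and put $\mathbb W=\mathbb W^0$. For a finite signed measure $\mu$ on the unit ball, define
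$$\mathbb W^\mu:=\int\mathbb W^x\mu(dx),\qquad F^\mu_t(y):=\int e^{\langle x,y\rangle-t|x|^2/2}\mu(dx),\qquad D^\mu_t:=\frac{\nabla F^\mu_t}{F^\mu_t}.$$
An omitted spatial argument means evaluation at $Y_t$. Then $F^\mu_t$ is the density of $\mathbb W^\mu$ with respect to $\mathbb W$ on $\mathcal F_t$. We write $\mu_t$ for the Lebesgue density of $Y_t$ under $\mathbb W^\mu$.

The *output* of a path is $X:=\lim_{t\to\infty}Y_t/t$. If $\mu$ is a probability measure, then under $\mathbb W^\mu$ we have $X\sim\mu$, the denoiser is $D^\mu_t=\mathbb E[X\mid\mathcal F_t]$, and $dY_t=D_t^\mu\,dt+dB_t$. Denoisers and scores determine each other by Tweedie's formula.

Fix a grid $0=t_0<\dots<t_T=\Theta$ with steps $\Delta_k=t_{k+1}-t_k$. In these coordinates, the DDPM sampler (Ho et al., 2020) with denoisers $D=(D_k)$ is
$$Y_{t_{k+1}}=Y_{t_k}+\Delta_kD_k(Y_{t_k})+\sqrt{\Delta_k}\,Z_k,\qquad Y_0=0,\tag{1}$$
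where the $Z_k$ are independent standard Gaussians.

**Forward KL-Constrained Unlearning.** Up to a constant, the path-wise forward KL divergence from $\mathbb W^\mu$ to (1) is
$$J^\mu(D):=\frac12\sum_{k<T}\Delta_k\,\mathbb E_{\mathbb W^\mu}|D_k-D^\mu_{t_k}|^2 .$$
The problem of Khalafi et al. (2026, Section 3.2), over a denoiser class $\mathcal S$, is therefore
$$\underset{D\in\mathcal S}{\text{minimize}}\ \ J^q(D)\quad\text{subject to}\quad J^{q_{\rm u}^i}(D)\ge b_i\ \text{ for } i\in[m].\tag{FU}$$
Their primal step minimizes the Lagrangian $L(D)=J^q(D)+\sum_i\lambda_i\big(b_i-J^{q^i_{\rm u}}(D)\big)$.

Put $\mathbb Q:=\mathbb W^q$ and define the *margin*
$$M_t:=F^\sigma_t/F^q_t=1-u_t/q_t .$$
It satisfies $M_t\le1$, $M_0(0)=a$, and $\nabla M=(1-M)(D^q-D^u)$. Expanding the squares gives
$$L(D)=L(D^q)+\frac12\sum_{k<T}\Delta_k\,\mathbb E_{\mathbb Q}\Big[M_{t_k}|D_k-D^q_{t_k}|^2-2\langle D_k-D^q_{t_k},\nabla M_{t_k}\rangle\Big].\tag{2}$$
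Where $M<0$, the integrand is unbounded below. Where $M>0$, it is minimized by
$$D^\sigma=D^q+\frac{\nabla M}{M}=\frac{D^q-(1-M)D^u}{M},\qquad |D^\sigma|\le \frac2M .\tag{3}$$
We will show that the trained sampler learns to avoid the region in which training diverges.

## 2 Signed Unlearning in Distribution Space

In Section 2.1 we construct the law that replaces the difference target. In Section 2.2 we establish its unlearning guarantees.

### 2.1 The Unlearning Target

Let $\zeta:=\inf\{t:F^\sigma_t(Y_t)\le0\}$, and define the *survival probability*
$$h_\sigma(x):=\mathbb W^x(\zeta=\infty).$$
This is the probability that a forward noising trajectory of $x$ satisfies $q_t>u_t$ at every noise level.

**Theorem 1** (Unlearning target). *The equation $dY_t=D^\sigma_t(Y_t)\,dt+dB_t$, $Y_0=0$, has a unique solution. It exists for all time and satisfies $\zeta=\infty$ almost surely. Its path law and output law are*
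$$\mathbb P=\frac1a\,\mathbf 1_{\{\zeta=\infty\}}\mathbb W^\sigma,\qquad p_\lambda=\frac1a\,h_\sigma\Big(q-\sum_{i=1}^m\lambda_iq^i_{\rm u}\Big)_+ .\tag{4}$$
*Moreover, $\mathbb P$ is the only probability law whose restriction to every $\mathcal F_t$ is dominated by the positive part of $a^{-1}\mathbb W^\sigma|_{\mathcal F_t}$.*

The proof, in Appendix B.1, is a Doob transform. When $\sigma\ge0$ we have $h_\sigma=1$, and (4) is the target of Khalafi et al. In general $\mathbb P\le\mathbb Q/a$. Thus no event becomes more than $1/a$ times as likely as it was before unlearning.

### 2.2 Unlearning Guarantees

For any signed measure $\sigma$ of positive total mass on the unit ball, write $\mathcal R\sigma:=h_\sigma\sigma_+$. Thus $ap_\lambda=\mathcal R(q-u)$.

**Theorem 2** (Monotonicity and stability).

*(i) If $\sigma\le\sigma'$, then $\mathcal R\sigma\le\mathcal R\sigma'$.*

*(ii) For all $\sigma$ and $\sigma'$, $\|\mathcal R\sigma-\mathcal R\sigma'\|\le\|\sigma-\sigma'\|$.*

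*(iii) Suppose $q=ar+v$, where $r$ is a probability measure and $v\ge0$. Then, for every $t>0$,*
$$a\,\mathrm{TV}(p_\lambda,r)\le\int\min(ar_t,v_t)+\int(v_t-u_t)_+ .$$

See Appendix B.2 for the proof. By (i), a further deletion request never restores previously removed mass, apart from renormalization.

In (iii), $r$ is the part to be retained and $v$ is the model's own rendition of the unwanted concept. The forget data $u$ may be singular to $v$. It suffices that, at some noise level, $v$ resembles $u$ and is still distinguishable from $r$. The method does not need to know this level.

**Corollary 1** (Unlearning from samples). *Let $q=ar+v$ as above, with $r$ and $v$ mutually singular. Draw $x_1,\dots,x_m$ independently from $v/(1-a)$, and take $q_{\rm u}^i=\delta_{x_i}$ and $\lambda_i=(1-a)/m$. Then*
$$\mathbb E\,\mathrm{TV}(p_\lambda,r)\le\frac1a\inf_{t>0}\Big\{\int\min(ar_t,v_t)+\sqrt{e^t/m}\Big\}\longrightarrow0\qquad(m\to\infty).$$

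If $q$ is atomless, the only nonnegative target in this setting is $q$ itself. Negativity is therefore what allows the samples to have an effect.

## 3 Signed Unlearning for Diffusion Models

We now show that training leads to $\mathbb P$. The standard Girsanov bound does not apply directly, because $D^\sigma$ is singular at $M=0$ and the trained denoiser is uncontrolled where $M<0$.

### 3.1 Finite-Step Samplers

For $\varepsilon>0$, define the excess loss on the region with margin above $\varepsilon$, and a measure of the coarseness of the grid:
$$\mathcal E_\varepsilon(D):=\frac12\sum_{k<T}\Delta_k\,\mathbb E_{\mathbb Q}\big[M_{t_k}|D_k-D^\sigma_{t_k}|^2;\,M_{t_k}>\varepsilon\big],$$
$$\gamma:=\sum_{k<T}(\Delta_k-\Delta_{k-1})_+\min(1,d/t_k),\qquad\Delta_{-1}:=0 .$$
A uniform grid has $\gamma=\Theta/T$. The grid $t_k=d\big((1+\Theta/d)^{k/T}-1\big)$ has $\gamma=O\big(\frac dT\log^2(e+\Theta/d)\big)$ when $T\ge\log(1+\Theta/d)$.

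**Theorem 3** (Sampling error). *Suppose $\gamma\le1$. For any measurable $D$ and any $\varepsilon>0$, the law $\mathbb P^D$ of (1) and the law of $(Y_{t_k})_{k\le T}$ under $\mathbb P$ satisfy*
$$\mathrm{TV}(\mathbb P^D,\mathbb P)\le\frac{16}{a}\Big(\varepsilon+\sqrt{\mathcal E_\varepsilon(D)}+\sqrt\gamma\,\log\frac e\gamma\Big).$$

The proof is in Appendix C.2. The bound places no condition on $D$ where $M\le\varepsilon$. The remaining effect of stopping at $\Theta$ is also small, since $\mathbb P\le\mathbb Q/a$ gives $\mathbb E_{\mathbb P}|X-Y_\Theta/\Theta|^2\le d/(a\Theta)$.

One way to make (2) bounded below is to clip the denoiser. Let $\mathcal S_R$ consist of all measurable $D$ with $|D_k|\le R$.

**Corollary 2** (Optimal clipped models). *If $D\in\mathcal S_R$ minimizes $L$ over $\mathcal S_R$ to within $\xi$, then*
$$\mathrm{TV}(\mathbb P^D,\mathbb P)\le\frac{16}{a}\Big(\frac2R+\sqrt\xi+\sqrt\gamma\,\log\frac e\gamma\Big).$$
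*For each $\lambda$, $R$ and grid, there are thresholds $b$ for which Problem (FU) over $\mathcal S_R$ has optimal value $\min_{\mathcal S_R}L$. For any such $b$, the bound holds for every feasible $\xi$-optimal solution of (FU).*

Thus the laws $p_\lambda$ describe solutions of the constrained problem, regardless of which optimizer finds them. The bound improves as clipping is relaxed, even when the minimum of $L$ tends to $-\infty$.

### 3.2 Gradient Methods

We next remove clipping. To isolate the effect of training, we work in continuous time and replace the sums in $J^\mu$ and $L$ by integrals over $[0,\Theta]$. We take gradients in $L^2(q_t(y)\,dy\,dt)$, the metric given by the Hessian of the retention loss. By (2), gradient descent from the pretrained model is
$$D^{n+1}=D^n-\eta_n\big(M(D^n-D^q)-\nabla M\big),\qquad D^0=D^q .$$
By induction,
$$D^n=D^q+g(M)\nabla M,\qquad 1-zg(z)=\prod_{j<n}(1-\eta_jz).\tag{5}$$

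Any $n$-step method that adds fixed linear combinations of past gradients also has the form $D^q+g(M)\nabla M$, where $g$ is a data-independent polynomial of degree less than $n$. This includes momentum methods. We call these *fixed-coefficient methods*.

The iterates do not depend on $\Theta$. Let $\mathbb P^n$ be the law on $[0,\infty)$ of $dY_t=D^n_t\,dt+dB_t$, with explosion counted as failure.

**Theorem 4** (Divergent training, convergent samples).

*(i) Suppose $\sigma_-\neq0$ and $\Theta$ is large enough. With unit step sizes, $L(D^n)\to-\infty$ and $J^q(D^n)\to\infty$ at least exponentially fast.*

*(ii) With unit step sizes, every $n\ge1$ satisfies*
$$\mathbb P^n\le\mathbb Q/a\qquad\text{and}\qquad\mathrm{TV}(\mathbb P^n,\mathbb P)\le\frac{8}{an}.$$

*(iii) There are $n$ step sizes, depending only on $n$, for which $\mathrm{TV}(\mathbb P^n,\mathbb P)\le54/(an^2)$.*

*(iv) Both rates are sharp, even for the output law with $d=m=1$ and $\lambda=1/2$. The worst-case error is at least $1/(18n)$ for unit step sizes. It is at least $c/n^2$ for every fixed-coefficient method, where $c>0$ is an absolute constant.*

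We prove Theorem 4 in Appendix C.3. The idea is that training converges geometrically wherever the margin is bounded away from zero, while $\mathbb P$ reaches margin $\varepsilon$ with probability at most $\varepsilon/a$. The rate is therefore set by the smallest margin that a polynomial of degree $n$ can resolve.

**Remark 1** (Interpreting the retention loss). By (i) and (ii), the forward KL divergence from the pretrained model grows exponentially, while the reverse KL divergence never exceeds $\log(1/a)$. An exploding retention loss need not indicate deteriorating samples.

## 4 Sample Deletion in High Dimension

We now evaluate (4) for the task that motivated it: deleting a few samples with weights far above their probability under the model.

**Assumption 2** (High effective dimension). *Along a sequence of problems, $q$ has mean zero and its covariance satisfies $\|\Sigma\|_{\rm op}\to0$. The number $m$ and the weights $\lambda_i>0$ are fixed. Each $q_{\rm u}^i$ equals $\delta_{x_i}$, where $|x_i|\ge c_0$ for a fixed $c_0>0$.*

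Put $\rho_i(y):=\langle x_i,y\rangle/|x_i|^2$. Then $\rho_i(y)\ge1/2$ exactly when $y$ is at least as close to $x_i$ as to the mean.

**Theorem 5** (The erased region). *Let Assumption 2 hold.*

*(i) Uniformly over the unit ball,*
$$\frac{dp_\lambda}{dq}(y)\le\frac1a\min_{i\in[m]}\big(1-\lambda_i^{\,1-2\rho_i(y)}\big)_++o(1).$$

*(ii) $\mathrm{TV}(p_\lambda,q)\to0$.*

*(iii) Suppose that $m=1$ and that $q$ is invariant under a group of orthogonal maps acting transitively on its support. Then equality holds in (i), uniformly on the support of $q$.*

The proof is in Appendix D. Part (iii) covers the uniform laws on the sphere and on the cube $\{\pm d^{-1/2}\}^d$.

The bound in (i) is multiplicative, so it applies to rare near-copies. Every subset of $\{\rho_i\ge1/2\}$ retains only an $o(1)$ fraction of its probability. The threshold $1/2$ does not depend on $\lambda_i$. In the setting of (iii), the weight controls only the partial suppression for $0<\rho_1<1/2$. At $\rho_1=0$, where typical samples lie, the density ratio tends to one.

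**Remark 2** (Stochastic vs. deterministic sampling). Under their regularity assumptions, the flow of Liao et al. (2026) samples $\sigma/a$ restricted to a set $A$ on which $\sigma$ is positive. Any law of this form has $\sigma(A)=a$, so its distance from $q$ is at least
$$q(A^c)=\mathbf 1^\top\lambda-u(A)\ge\mathbf 1^\top\lambda-\|q\wedge u\| .$$
When the forget data barely overlap the model, cutting out a set thus costs essentially $\mathbf 1^\top\lambda$. By Theorem 5(ii), thinning by $h_\sigma$ costs $o(1)$.

## 5 Conclusion

Forward KL unlearning remains meaningful after its target becomes negative. The generated law is the positive part of the target thinned by a survival probability. Both clipped solutions and divergent gradient iterates approach this law at explicit rates. It explains how large weights can remove a neighborhood of a sample while leaving typical generations intact.

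**Limitations.** Our results concern population losses and fixed weights with $\mathbf 1^\top\lambda<1$; we do not analyze dual updates. Theorem 4 concerns gradient descent in function space. In a network with shared parameters, divergence may spread to the positive region, and one must then control $\mathcal E_\varepsilon$ in Theorem 3. The errors in Section 3 are additive, so transferring Theorem 5(i) to a trained model requires an error smaller than the probability of the event in question. We report no experiments.

## A Related Work

**Unlearning by subtracting losses.** Alberti et al. (2025) show that subtracting exactly the empirical weight of the deleted data reproduces the retraining loss. They then increase that weight to strengthen unlearning and control the resulting gradients by rescaling. Allouah et al. (2025) study forward KL separation constraints for exponential families. Khalafi et al. (2026) derive the nonnegative difference target and leave convergence of their algorithms open. Chang and Khanna (2026) study stability of descent–ascent iterates, and Kiryo et al. (2017) correct an analogous unbounded loss in positive-unlabeled learning. To our knowledge, the limit of the generated distribution along divergent unlearning iterates has not previously been identified.

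**Sampling from differences of distributions.** When $u$ is a mixture component of $q$, formula (3) is the dynamic negative guidance of Koulischer et al. (2025). Takagi and Sugiyama (2026) obtain asymptotically exact sampling of related nonnegative targets with particles. Liao et al. (2026) treat signed targets for deterministic flows. They prove that the zero set is a barrier and that the sampled law is a nearest probability measure to the target in total variation. Theorem 1 is a stochastic counterpart with a different law. Our monotonicity, training, discretization and high-dimensional results rely on its survival formula.

**Techniques.** Doob transforms that confine a diffusion to a nodal domain are classical; see Cancès et al. (2006) for their use in fixed-node Monte Carlo. The deduction of Theorem 2(ii) from (i) follows Crandall and Tartar (1980). Our sampling analysis adapts the Girsanov approach of Chen et al. (2023) and the localization approach of Benton et al. (2024), using an inequality of Lenglart (1977) to handle the singular drift. Describing first-order methods by residual polynomials is standard (Nemirovsky, 1992).

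## B Proofs in Section 2

### B.1 Proof of Theorem 1

The argument applies to any signed measure $\sigma$ on the unit ball with total mass $a>0$.

Under $\mathbb W$, the process $F^\sigma_t$ is a continuous martingale starting at $a$. It vanishes at $\zeta$ when $\zeta<\infty$. For $A\in\mathcal F_t$ and $s\ge t$, optional stopping gives
$$\mathbb W^\sigma(A\cap\{\zeta>s\})=\mathbb E_{\mathbb W}[\mathbf 1_AF^\sigma_{s\wedge\zeta}]=\mathbb E_{\mathbb W}[\mathbf 1_AF^\sigma_{t\wedge\zeta}].$$
Letting $s\to\infty$, the signed measure $\mathbb P$ defined in (4) satisfies
$$\frac{d\mathbb P}{d\mathbb W}\Big|_{\mathcal F_t}=\frac{F^\sigma_{t\wedge\zeta}}a\ge0 .\tag{6}$$
It has mass one and is nonnegative on the generating algebra $\bigcup_t\mathcal F_t$. Hence it is a probability measure, and it is carried by $\{\zeta=\infty\}$.

By Girsanov's theorem, $B_t=Y_t-\int_0^tD^\sigma_s\,ds$ is a $\mathbb P$-Brownian motion. The drift is smooth on the open set $\{F^\sigma>0\}$, so the solution is determined pathwise by $B$ until it exits that set or explodes. Neither happens under $\mathbb P$. This proves existence and uniqueness.

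Since $X=x$ under $\mathbb W^x$, the output law is $h_\sigma\sigma/a$. This measure is nonnegative, so $h_\sigma=0$ holds $\sigma_-$-almost everywhere. Formula (4) follows.

Finally, let another probability law have densities $Z_t\le(F^\sigma_t)_+/a$ with respect to $\mathbb W$. Take the continuous version of the nonnegative martingale $Z$. It vanishes at $\zeta$, and hence at all later times. Therefore $Z_t\le F^\sigma_{t\wedge\zeta}/a$. Both sides have mean one, so they are equal. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

(i) If $\sigma\le\sigma'$, then $F^\sigma\le F^{\sigma'}$, so $h_\sigma\le h_{\sigma'}$. Also $\sigma_+\le\sigma'_+$.

(ii) By (i), $(\mathcal R\sigma-\mathcal R\sigma')_+\le\mathcal R(\sigma\vee\sigma')-\mathcal R\sigma'$. By Theorem 1, $\mathcal R$ preserves total mass, so the right side has mass $\|(\sigma-\sigma')_+\|$. Exchange $\sigma$ and $\sigma'$ and add the two bounds.

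(iii) Let $E=\{y:ar_t(y)\le v_t(y)\}$. By (4), $a\mathbb P\le a\mathbb W^r+\mathbb W^v$. By (6), the density of $Y_t$ under $a\mathbb P$ is at most $(\sigma_t)_+\le ar_t+(v_t-u_t)_+$. Thus every path event $A$ satisfies
$$a(\mathbb P-\mathbb W^r)(A)\le a\mathbb P(Y_t\in E)+\mathbb W^v(Y_t\notin E)\le\int_Ear_t+\int(v_t-u_t)_++\int_{E^c}v_t .$$
The first and last terms sum to $\int\min(ar_t,v_t)$. This proves Theorem 2.

For Corollary 1, $F_t^u(y)$ is an average of $m$ independent variables with mean $F^v_t(y)$. Moreover, $\mathbb E_{\mathbb W}(F_t^{\delta_x})^2=e^{t|x|^2}\le e^t$. Hence
$$\mathbb E\int|v_t-u_t|=\mathbb E\,\mathbb E_{\mathbb W}|F^v_t-F^u_t|\le\sqrt{e^t/m}.$$
The quantity $\int\min(ar_t,v_t)$ is the mass of the minimum of $a\mathbb W^r|_{\mathcal F_t}$ and $\mathbb W^v|_{\mathcal F_t}$. As $t\to\infty$, it decreases to the corresponding mass on the full path space. That mass is zero because the output laws are mutually singular. ∎

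## C Proofs in Section 3

### C.1 A Localized Comparison of Samplers

Let $\tau_\varepsilon:=\inf\{t:M_t\le\varepsilon\}$. By (6), for bounded stopping times $\tau$ and all $\varepsilon>0$,
$$\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathcal F_\tau}=\frac{M_\tau}a\mathbf 1_{\{\tau<\zeta\}},\qquad\mathbb P(\tau_\varepsilon<\infty)\le\frac\varepsilon a .\tag{7}$$
The second statement follows from the first by taking $\tau=\tau_\varepsilon\wedge t$ and letting $t\to\infty$.

For a progressively measurable process $e$, define
$$A_e:=\int_0^\Theta|e_t|^2dt,\qquad N(e):=\mathbb E_{\mathbb P}\min(1,\sqrt{A_e}),\qquad K_e(\varepsilon):=\mathbb E_{\mathbb P}\int_0^{\tau_\varepsilon\wedge\Theta}|e_t|^2dt .$$
The functional $N$ is subadditive. Split according to whether $\tau_\varepsilon$ is finite, and apply Jensen's or Markov's inequality. By (7), this gives
$$N(e)\le\frac\varepsilon a+\sqrt{K_e(\varepsilon)},\qquad N(e)=\int_0^1\mathbb P(A_e>x^2)\,dx\le\int_0^1\inf_{\varepsilon>0}\Big(\frac\varepsilon a+\frac{K_e(\varepsilon)}{x^2}\Big)dx.\tag{8}$$
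For $\varepsilon\ge a$ we have $\tau_\varepsilon=0$ and $K_e(\varepsilon)=0$. We may therefore assume $\varepsilon<a$ when bounding $K_e$.

**Lemma 1.** *Let $\mathbb P'$ be the law of $dY_t=f_t\,dt+dB_t$, $Y_0=0$. Suppose either that $f_t$ is a smooth function of $(t,Y_t)$, or that $f_t=D_k(Y_{t_k})$ on $[t_k,t_{k+1})$. Then, on $\mathcal F_\Theta$,*
$$\mathrm{TV}(\mathbb P',\mathbb P)\le4N(f-D^\sigma).$$

*Proof.* On paths that have not exploded by time $\Theta$, the density of $\mathbb P'$ with respect to $\mathbb W$ is $\exp(\int\langle f,dY\rangle-\frac12\int|f|^2)$. For smooth drifts this follows from Girsanov's theorem, localized to balls. For piecewise constant drifts it is a product of Gaussian likelihood ratios. On $\{\zeta>\Theta\}$, the density (6) has the same form with $D^\sigma$ in place of $f$.

Put $e=f-D^\sigma$, $A=A_e$, and $I=\int_0^\Theta\langle e,dB\rangle$, where $B$ is the $\mathbb P$-Brownian motion. Taking the ratio of the densities gives
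$$\mathrm{TV}(\mathbb P',\mathbb P)=\mathbb E_{\mathbb P}\big(1-\exp(I-A/2)\big)_+\le\mathbb E_{\mathbb P}\min(1,|I|)+N(e).$$
Stopping the stochastic integral when its quadratic variation exceeds $x^2$ yields
$$\mathbb P(|I|>x)\le\mathbb P(A>x^2)+x^{-2}\,\mathbb E_{\mathbb P}\min(A,x^2).$$
The integral of the right side over $x\in(0,1)$ is at most $N(e)+2N(e)$. ∎

### C.2 Proofs of Theorem 3 and Corollary 2

On $[t_k,t_{k+1})$, split the drift error into
$$e'_t=D_k(Y_{t_k})-D^\sigma_{t_k}(Y_{t_k}),\qquad e''_t=D^\sigma_{t_k}(Y_{t_k})-D^\sigma_t(Y_t).$$

**Training error.** On $\{\tau_\varepsilon>t_k\}$ we have $M_{t_k}>\varepsilon$. Hence (7) gives $K_{e'}(\varepsilon)\le2\mathcal E_\varepsilon(D)/a$. By (8),
$$N(e')\le\varepsilon/a+\sqrt{2\mathcal E_\varepsilon(D)/a}.$$

**Discretization error.** Fix any level $\varepsilon<a$. Let $\tau=\tau_\varepsilon\wedge\Theta$ and $V_t=D^\sigma_{t\wedge\tau}(Y_{t\wedge\tau})$. By (3), $V$ is bounded. Since $F^\sigma D^\sigma=\nabla F^\sigma$ is a $\mathbb W$-martingale, (6) shows that $V$ is a $\mathbb P$-martingale.

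Put $U(t)=\mathbb E_{\mathbb P}|V_\Theta-V_t|^2$. Orthogonality of increments and summation by parts give
$$K_{e''}(\varepsilon)\le\sum_{k<T}\Delta_k\big(U(t_k)-U(t_{k+1})\big)=\sum_{k<T}(\Delta_k-\Delta_{k-1})U(t_k).$$
Let $z$ be square integrable and $\mathcal F_t$-measurable. The conditional mean minimizes squared error, so (3) and (7) imply
$$\begin{aligned}U(t)&\le\mathbb E_{\mathbb P}\big[|D^\sigma_\tau-z|^2;\tau>t\big]\\&\le\frac2{a\varepsilon}\,\mathbb E_{\mathbb Q}\big[|D^q_\tau-z|^2+(1-M_\tau)|D^u_\tau-z|^2;\tau>t\big]\\&\le\frac{2}{a\varepsilon}\int|X-z|^2\,d(\mathbb W^q+\mathbb W^u).\end{aligned}$$
The second line uses $\varepsilon\le M_\tau\le1$. The third uses conditional Jensen's inequality and the fact that $1-M_\tau$ is the density of $\mathbb W^u$ with respect to $\mathbb Q$ on $\mathcal F_\tau$.

Taking $z=0$ or $z=Y_t/t$ gives $U(t)\le4\min(1,d/t)/(a\varepsilon)$. Therefore $K_{e''}(\varepsilon)\le4\gamma/(a\varepsilon)$ at every level $\varepsilon$. Choosing $\varepsilon=2\sqrt\gamma/x$ in (8), and also bounding probabilities by one, we obtain
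$$N(e'')\le\frac4a\int_0^1\min(1,\sqrt\gamma/x)\,dx\le\frac4a\sqrt\gamma\log\frac e\gamma .$$
Lemma 1 and subadditivity of $N$ prove Theorem 3.

**Clipped denoisers.** Replace $D$ by $D^\sigma$ on $\{M>2/R\}$. By (3), the result belongs to $\mathcal S_R$. By (2), this replacement decreases $L$ by exactly $\mathcal E_{2/R}(D)$. Hence $\mathcal E_{2/R}(D)\le\xi$, and Theorem 3 gives the stated bound.

Next put $\nu=\nabla F^\sigma/F^q$. Up to a term independent of $D$, the integrand of (2) is $M|D|^2-2\langle D,\nu\rangle$. A measurable minimizer over $|D|\le R$ is $\bar D=\nu/\max(M,|\nu|/R)$, with a fixed vector of norm $R$ used wherever the denominator is zero.

Set $b_i=J^{q^i_{\rm u}}(\bar D)$. Every feasible $D$ satisfies $J^q(D)\ge L(D)\ge L(\bar D)=J^q(\bar D)$. Thus the optimal value of (FU) is $\min_{\mathcal S_R}L$. Whenever this equality holds, a feasible $\xi$-optimal $D$ satisfies $L(D)\le J^q(D)\le\min_{\mathcal S_R}L+\xi$. ∎

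### C.3 Proof of Theorem 4

Write $r(z)=1-zg(z)$ for the residual polynomial. Unit step sizes give $r(z)=(1-z)^n$ and $g(z)=\sum_{j<n}(1-z)^j$. Under $\mathbb Q$, the margin is a martingale with
$$dM_t=\langle\nabla M_t,dY_t-D^q_t\,dt\rangle,\qquad d\langle M\rangle_t=|\nabla M_t|^2dt .\tag{9}$$

**Part (i).** Substituting (5) into (2) gives
$$L(D^n)-L(D^q)=-\frac12\,\mathbb E_{\mathbb Q}\int_0^\Theta|\nabla M|^2\sum_{j<2n}(1-M)^j\,dt,\qquad J^q(D^n)=\frac12\,\mathbb E_{\mathbb Q}\int_0^\Theta g(M)^2|\nabla M|^2dt .$$
These quantities are finite, because $0\le1-M_t(y)\le e^{2|y|+t/2}$ and $|\nabla M|\le2(1-M)$.

If $\sigma_-\ne0$, then $M_t$ takes a negative value for some $t>0$; otherwise $\mathbb W^\sigma$, and hence $\sigma$, would be nonnegative. It also takes a positive value, since its mean is $a$. Thus there is a point where $M_t<0$ and $\nabla M_t\neq0$. For $\Theta>t$, a neighborhood of this point contributes exponentially in $n$ to both integrals, whose integrands are nonnegative.

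**Domination in part (ii).** Let $G'=g$. With $\ell=1-z\ge0$, unit step sizes satisfy
$$g(z)^2\ge\sum_{j=0}^{n-2}(j+1)\ell^j=-g'(z).$$
By Itô's formula, the stochastic exponential of $\int g(M)\,dM$ equals
$$\exp\Big(G(M_t)-G(a)-\frac12\int_0^t(g'+g^2)(M)\,d\langle M\rangle\Big)\le\exp\int_a^1g\le\frac1a .$$
Here we used $g\ge0$ on $(-\infty,1]$ and $g(z)\le1/z$ on $(0,1]$. The exponential is therefore a bounded martingale. Girsanov's theorem shows that the sampler does not explode and that $\mathbb P^n\le\mathbb Q/a$.

**Rates in parts (ii) and (iii).** For any $g$, the drift error on $\{M>0\}$ is $e=-r(M)\nabla M/M$. Define
$$\phi(x)=2\int_\varepsilon^1(z-x)_+\frac{r(z)^2}{z}\,dz .$$
On $[\varepsilon,1]$ we have $\phi''(x)=2r(x)^2/x$ and $0\le\phi\le2\int_\varepsilon^1r^2$. With $\tau=\tau_\varepsilon\wedge\Theta$, equation (7) and Itô's formula give
$$K_e(\varepsilon)=\frac1a\,\mathbb E_{\mathbb Q}\int_0^\tau\frac{r(M)^2}{M}\,d\langle M\rangle=\frac{\mathbb E_{\mathbb Q}\phi(M_\tau)-\phi(a)}a\le\frac2a\int_\varepsilon^1r^2 .\tag{10}$$
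This bound is independent of $\Theta$, so the resulting total variation bounds extend to $[0,\infty)$.

For unit step sizes, (10) is at most $\exp(-2n\varepsilon)/(an)$. Taking $\varepsilon=\log(1/x)/n$ in (8) gives $N(e)\le2/(an)$. Lemma 1 completes part (ii).

For part (iii), let $k=\lfloor n/2\rfloor+1$ and use the Jackson kernel
$$r(\sin^2\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^4 .$$
This defines a polynomial of degree $2(k-1)\le n$, with $r(0)=1$ and all roots in $(0,1]$. Take the reciprocals of its roots as step sizes, and pad with a zero step if necessary.

Since $|r(z)|\le(k^2z)^{-2}$ on $(0,1]$, (10) is at most $2/(3ak^8\varepsilon^3)$. Taking $\varepsilon=k^{-2}x^{-1/2}$ in (8) gives $N(e)\le10/(3ak^2)$. Lemma 1 and $k\ge n/2$ prove part (iii).

**Part (iv): a family of examples.** For $z\in[0,1/2)$, take
$$q=w\delta_1+(1-w)\delta_0,\qquad w=\frac1{2(1-z)},\qquad u=\tfrac12\delta_1 .$$
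Then $p_\lambda(\{1\})=z/(1-z)$. Direct calculation gives $M=1-(1-z)D^q\in(z,1)$ and $|\nabla M|=(M-z)(1-M)/(1-z)$.

Under the sampler with drift $D^q+g(M)\nabla M$, equation (9) becomes
$$dM=g(M)|\nabla M|^2dt+\nabla M\,dB .$$
Hence $\int_{M_t}^1e^{-2G}$ is a bounded martingale. It converges and has finite quadratic variation, so $M_t$ tends to $z$ or to $1$. In these two cases the drift, and therefore $Y_t/t$, tends to $1$ or to $0$, respectively. Since $M_0=1/2$, the probability of output $1$ is
$$\psi(z)=\frac{\int_{1/2}^1e^{-2G}}{\int_z^1e^{-2G}} .$$

For unit step sizes, normalize $G(1)=0$ and use $0\le g(x)\le\min(n,1/x)$. The numerator is at least $1/2$. At $z=0$, the denominator is at most $(e^2+1)n\le9n$. The error is thus $\psi(0)\ge1/(18n)$.

**Part (iv): arbitrary polynomials.** Suppose $\varepsilon>0$ satisfies $|\psi(z)-z/(1-z)|\le\varepsilon$ on $[0,1/4]$. Put $\kappa=e^{10}$. We may assume $4\kappa\varepsilon\le1/4$, since otherwise the required bound already holds.

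The function $H=\log(\psi'/\psi^2)$ equals $-2G$ plus a constant, so it is a polynomial of degree at most $n$. Let $\Gamma=\max_{[0,1/4]}|H'|$.

Each $z\in[4\varepsilon,1/4]$ belongs to a subinterval of $[4\varepsilon,1/4]$ of length $4\varepsilon$. By the mean value theorem, that subinterval contains a point $z'$ with $\psi'(z')\in[1/2,3]$. Both $\psi(z')/z'$ and $z'/z$ lie in $[1/2,2]$. Consequently,
$$|H(z)+2\log z|\le\log12+2\log2+4\varepsilon\Gamma\le4+4\varepsilon\Gamma .\tag{11}$$

Define $\Xi(z)=H(z/\kappa)-H(z)$. Then $\Xi(0)=0$ and $\Gamma/2\le\max_{[0,1/4]}|\Xi'|\le2\Gamma$. Together with (11), this gives
$$|\Xi|\le8\kappa\varepsilon\Gamma\ \text{ on }[0,4\kappa\varepsilon],\qquad|\Xi-20|\le8+8\varepsilon\Gamma\ \text{ on }[4\kappa\varepsilon,1/4].$$
Comparing the two bounds at $4\kappa\varepsilon$ yields $\kappa\varepsilon\Gamma\ge3/4$. Hence
$$\max_{[0,1/4]}|\Xi|\le28+8\kappa\varepsilon\Gamma\le46\kappa\varepsilon\Gamma .$$
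For a polynomial of degree at most $n$ on an interval of length $1/4$, Markov's inequality states that $\max|\Xi'|\le8n^2\max|\Xi|$. Therefore $\Gamma/2\le368\kappa n^2\varepsilon\Gamma$. Since $\Gamma>0$, we conclude that $\varepsilon\ge1/(736\kappa n^2)$. ∎

## D Proof of Theorem 5

Write $h=h_\sigma$. By (4), $dp_\lambda/dq\le h/a$, with equality away from the points $x_i$. Fix a horizon $S$ and a small $\eta>0$. Throughout, we take the limit in Assumption 2 first, then $S\to\infty$, and then $\eta\to0$.

**Two estimates.** Let $X,X'$ be independent samples from $q$. Then $\mathbb E\langle X,X'\rangle=0$, $|\langle X,X'\rangle|\le1$, and $\mathbb E\langle X,X'\rangle^2=\operatorname{tr}\Sigma^2\le\|\Sigma\|_{\rm op}$. Hence
$$\mathbb E_{\mathbb W}(F^q_S-1)^2=\mathbb E\,e^{S\langle X,X'\rangle}-1\le e^S\|\Sigma\|_{\rm op}.$$
Let $\mathcal G=\{\sup_{t\le S}|F^q_t-1|\le\eta\}$. Doob's inequality gives $\mathbb W(\mathcal G^c)\to0$. By Cauchy–Schwarz,
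$$\sup_{|y|\le1}\mathbb W^y(\mathcal G^c)\le e^{S/2}\,\mathbb W(\mathcal G^c)^{1/2}\to0 .\tag{12}$$

Under $\mathbb W^y$ we have
$$\log F_t^{\delta_{x_i}}=\beta_s+\big(\rho_i(y)-\tfrac12\big)s,\qquad s=|x_i|^2t,$$
where $\beta$ is a standard one-dimensional Brownian motion. For $c>\lambda_i$, the hitting formula for Brownian motion with drift gives
$$\mathbb W^y\big(\lambda_iF_t^{\delta_{x_i}}<c\text{ for all }t\big)=\big(1-(\lambda_i/c)^{1-2\rho_i(y)}\big)_+ .\tag{13}$$
The corresponding probability over $[0,S]$ converges to (13) uniformly in $x_i$ and $y$. This follows from Dini's theorem, because $|\rho_i|\le1/c_0$ and $|x_i|^2S\ge c_0^2S$.

**Part (i).** On $\mathcal G\cap\{\zeta=\infty\}$, we have $\lambda_iF_t^{\delta_{x_i}}<F^q_t\le1+\eta$ for all $t\le S$. Apply (12), and then (13) with $c=1+\eta$. Taking the limits proves (i).

**Part (ii).** Let $E=\{\sup_{t\le S}F^u_t<1+\eta\}$. By (12), $h(y)\le\mathbb W^y(E)+o(1)$ uniformly in $y$.

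The event $E$ depends only on $\Pi Y$, where $\Pi$ is the orthogonal projection onto the span of the $x_i$. Pinsker's inequality therefore gives
$$\mathbb W^y(E)\le\mathbb W(E)+\tfrac12\sqrt S\,|\Pi y|,\qquad\text{while}\qquad\int|\Pi y|^2q(dy)\le m\|\Sigma\|_{\rm op}\to0 .$$
Optional stopping for the $\mathbb W$-martingale $F^u$ gives
$$1-a=(1+\eta)\,\mathbb W(E^c)+\mathbb E_{\mathbb W}[F^u_S;E].$$
Since $F_S^u<2$ on $E$, the last term is at most
$$\sqrt2\,\mathbb E_{\mathbb W}\sqrt{F^u_S}\le\sqrt2\sum_i\sqrt{\lambda_i}\,e^{-S|x_i|^2/8}\le\sqrt{2m}\,e^{-c_0^2S/8}.$$
Thus $\mathbb W(E)\le a+\eta+\sqrt{2m}\,e^{-c_0^2S/8}$. Taking the limits yields
$$a\,\mathrm{TV}(p_\lambda,q)\le\int(h-a)_+\,dq\to0 .$$

**Part (iii).** Only the lower bound remains. Stopping the density $F^q$ when it first reaches $\eta$ gives $\mathbb Q(F^q_t\le\eta\text{ for some }t)\le\eta$. By transitivity, the process $F^q$ has the same law under every $\mathbb W^y$ with $y$ in the support of $q$. That law is therefore also its law under $\mathbb Q$. Hence, for all such $y$,
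$$\mathbb W^y(F^q_t>\eta\text{ for all }t)\ge1-\eta .\tag{14}$$

Fix $\delta>0$ and suppose $\rho_1(y)\le1/2-\delta$, so in particular $y\ne x_1$. We have $\zeta=\infty$ on the intersection of $\mathcal G$, the event in (14), and the two events
$$\{F^u_t<1-\eta\text{ for all }t\},\qquad\{F^u_t<\eta\text{ for all }t\ge S\}.$$
The first of these has probability (13) with $c=1-\eta$. The probability of the second tends to one as $S\to\infty$, uniformly in $y$, because the Brownian drift is at most $-\delta$. Taking the limits gives $h(y)\ge1-\lambda_1^{1-2\rho_1(y)}-o(1)$ uniformly over these $y$.

For $\rho_1(y)>1/2-\delta$, the claimed limit of $h$ is at most $1-\lambda_1^{2\delta}$. Letting $\delta\to0$ completes the proof. ∎
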